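# Decentralized Constrained Optimization at Rate $\tilde{\mathcal O}(1/t^3)$ under Coordinatewise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth convex optimization over a network whose agents share a compact constraint set in $\mathbb R^m$. The accelerated decentralized dual averaging method of Liu, Shi, Li and Du has error $\mathcal O(1/t)$ after $t$ communication rounds, and later decentralized methods reach $\mathcal O(1/t^2)$. We give a deterministic method with error $\mathcal O(LR^2D^3\log^4(3mt)/t^3)$. Here $R$ is the $\ell_1$-radius of the constraint set, $D$ is the network diameter, and $L$ bounds the curvature of the objective along coordinate directions only. Each message contains $m+1$ numbers, and no parameter depends on the mixing matrix. Recent centralized cubic rates use the Euclidean smoothness constant, which can be $m$ times larger, and no deterministic method that evaluates one gradient per step can replace that constant by $L$. We bypass this obstruction by letting the agents smooth their objectives with an adaptively updated Gaussian covariance. Among algorithms that respect coordinate sign symmetry, our rate is optimal on every connected graph up to the logarithmic factor.

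## I. Introduction

A network of $n\ge2$ agents is to solve
$$\min_{x\in\mathcal X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only agent $i$ knows $f_i$ and all agents know $\mathcal X\subset\mathbb R^m$. We measure the objective error after $t$ rounds of communication between neighbors.

**Without constraints**, the Euclidean theory is well developed. Let $\beta$ be the second largest singular value of the mixing matrix. The optimal error has order $1/((1-\beta)t^2)$; see [2] for lower bounds and [3] for an accelerated gradient tracking method.

**With constraints**, Liu, Shi, Li and Du [1] proposed accelerated decentralized dual averaging (ADDA). Its step size does not depend on $\beta$, and its stated rate [1, Theorem 2] is $\mathcal O\big(1/t^2+1/((1-\beta)^2t)\big)$. Later composite methods [4], [5] extend the optimal quadratic rate to (1), at worst with logarithmic losses.

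On the simplex and the $\ell_1$-ball, which are the examples emphasized in [1], better bounds are available. Let $R$ be the $\ell_1$-radius of $\mathcal X$ and $D$ the network diameter. Let $L$ and $L_2$ be the smallest smoothness constants of $f$ in the $\ell_1$ and Euclidean norms, so that $L\le L_2\le mL$. Running a centralized method with gradients summed over a spanning tree gives either of
$$\tilde{\mathcal O}\big(LR^2D^2/t^2\big)\qquad\text{and}\qquad\tilde{\mathcal O}\big(L_2R^2D^3/t^3\big).\tag{2}$$
The first comes from entropic accelerated dual averaging [6]. The second comes from recent work of Ouyang [7] for quadratics, and of Loginov et al. [8] and Martínez-Rubio et al. [9] for general objectives. To our knowledge, (2) is the state of the art on these sets.

The first bound appears hard to improve. Guzmán and Nemirovski [10, Proposition 3] proved that a deterministic method making $N\le c_0m$ queries to a local oracle has worst-case error
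$$\Omega\big(LR^2/(N^2\log(N+1))\big)\tag{3}$$
on the $\ell_1$-ball, where $c_0$ is an absolute constant. A message, however, need not be the gradient at a single point. *Can messages of the size of one gradient deliver the cubic rate with the smaller constant $L$?* We show that they can.

- We prove the rate $\tilde{\mathcal O}(LR^2D^3/t^3)$, and hence $\tilde{\mathcal O}\big(LR^2/((1-\beta)^{3/2}t^3)\big)$, for every compact convex $\mathcal X$. Up to logarithms, this improves the better of the bounds (2) by the factor $\min\{t/D,L_2/L\}$, which can be as large as $m$.
- We extend the result to polytopes, with logarithmic dependence on the number of vertices.
- We prove a lower bound of order $LR^2D^3/t^3$ on every connected graph, for sign-symmetric algorithms with unrestricted local computation.

The improvement concerns communication only. As in [11], local computation is not charged, and ours is much heavier than that of ADDA.

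*Notation:* $\xi$ is a standard Gaussian vector, and $\eta,\eta'$ are independent standard Gaussian scalars. Covariances may be singular. The symbol $\preceq$ denotes the semidefinite order, $e_j$ is the $j$th unit vector, and $a_+=\max\{a,0\}$. Logarithms are natural, $C$ denotes absolute constants, and $\tilde{\mathcal O}$ hides powers of $\log(mnt)$.

## II. Preliminaries

### A. Basic Setup

The set $\mathcal X$ is convex and compact. The agents know a point $x^{(0)}\in\mathcal X$ and a number $R>0$ with $\|x-x^{(0)}\|_1\le R$ on $\mathcal X$. We write $x^*$ for a solution of (1) and $f^*=f(x^*)$.

**Assumption 1.** Each $f_i$ is continuously differentiable on $\mathbb R^m$, with a gradient of polynomial growth. The average $f$ is convex, and for a known $L>0$,
$$f(x+ae_j)\le f(x)+a\,\partial_jf(x)+\tfrac L2a^2\qquad\text{for all }x\in\mathbb R^m,\ a\in\mathbb R,\ j\le m.$$

The point $x+y$ is a convex combination of the points $x\pm\|y\|_1e_j$. Therefore
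$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac L2\|y\|_1^2.\tag{4}$$

Compared with [1], we need smoothness only along coordinates, and convexity and smoothness only for the average. In one respect we assume more: these properties must hold on $\mathbb R^m$ and not just on $\mathcal X$.

By translation and scaling, we take $x^{(0)}=0$ and $L=R=1$, except where these constants are displayed.

### B. Communication Network

**Assumption 2.** The communication graph is undirected and connected, with diameter $D$. In one round, each agent may send one message to each neighbor.

A mixing matrix $P$ is a doubly stochastic matrix supported on the edges and the diagonal, with second largest singular value $\beta<1$. Our algorithms communicate only through the following operation.

**Definition 1.** In an *$\varepsilon$-averaging operation*, each agent submits an affine function. All agents receive the same affine function, which is within $\varepsilon$ of the average of the submissions everywhere on $\mathcal X$.

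The next facts are standard; compare [12], [13].

**Lemma 1.** Exact averaging takes at most $2D$ rounds, with messages of $m+1$ numbers. For every mixing matrix, $D\le3\log(2n)/\sqrt{1-\beta}$.

*Proof.* Sum the coefficients up a fixed breadth-first tree and broadcast the average.

The second claim is trivial if $\beta=0$. Otherwise let $W=(P+P^{\mathsf T})/2$ and $W_k=\mathsf T_k(W/\beta)/\mathsf T_k(1/\beta)$, where $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. Then
$$\|W_k-\mathbf 1\mathbf 1^{\mathsf T}/n\|_2\le1/\mathsf T_k(1/\beta)\le2e^{-k\sqrt{1-\beta}/2}.$$
For $k>2\log(2n)/\sqrt{1-\beta}$, every entry of $W_k$ is positive, so $D\le k$. ∎

The tree can be avoided. Suppose the submitted coefficients are bounded in absolute value by $B\ge\varepsilon$. Multiplication by $W_k$, followed by entrywise max-consensus, performs an $\varepsilon$-averaging operation in $\mathcal O(\log(2nB/\varepsilon)/\sqrt{1-\beta})$ rounds.

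### C. The Entropic Dual Averaging Map

Let $p=(p_j^+,p_j^-)_{j\le m}$ range over probability vectors on $2m$ points, and put $x(p)=p^+-p^-$. Every point of the unit $\ell_1$-ball has this form. Let $d(p)\in[0,\log 2m]$ be the relative entropy of $p$ with respect to the uniform distribution. For $\mu>0$, a nonempty closed convex set $\mathcal K\subseteq\mathcal X$, and $z,\kappa\in\mathbb R^m$, define
$$H_{\mathcal K}(z,\kappa)=\max_{p:\,x(p)\in\mathcal K}\Big\{\sum_{j,\pm}(\pm z_j-\kappa_j)p_j^\pm-\mu d(p)\Big\}.\tag{5}$$
Here $z$ is a dual variable and $\kappa_j$ is a price for using coordinate $j$.

**Lemma 2.** The function $H_{\mathcal K}$ is convex with Lipschitz gradient. The derivative of $a\mapsto H_{\mathcal K}(z+ac,\kappa)$ is $(\|c\|_\infty^2/\mu)$-Lipschitz. If $p$ attains (5), then $\nabla_zH_{\mathcal K}(z,\kappa)=x(p)\in\mathcal K$ and
$$H_{\mathcal K}(z+z',\kappa+\kappa')\le H_{\mathcal K}(z,\kappa)+\mu\log\sum_{j,\pm}p_j^\pm e^{(\pm z_j'-\kappa_j')/\mu}.\tag{6}$$

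*Proof.* By Pinsker's inequality, $d$ is $1$-strongly convex in the $\ell_1$-norm. All claims except (6) follow by conjugacy. By the Pythagorean inequality for relative entropy [14], the objective in (5) at any feasible $p'$ is at most $H_{\mathcal K}(z,\kappa)-\mu\,\mathrm{KL}(p'\|p)$. Add the linear term given by $(z',\kappa')$ and maximize over all probability vectors $p'$. This gives (6). ∎

## III. Algorithms and Convergence Results

### A. A Level Method with Adaptive Smoothing

The first algorithm tries to reduce $f$ to a given level $\lambda$. For an integer $T\ge2$, set
$$\begin{gathered}A=\sqrt{2\log(3mT)},\qquad\theta=\frac1{64A},\qquad\gamma=16\theta^2,\qquad\Lambda=\frac{\theta^2T}{8\log(3m)},\\ \mu=\frac\Lambda\theta,\qquad\alpha=\frac2T,\qquad\sigma=\frac\alpha\theta.\end{gathered}\tag{7}$$

All agents keep identical copies of a diagonal matrix $\Omega_k=\operatorname{diag}(\omega_{k,j})$ and a matrix $Q_k$ with $0\preceq Q_k\prec\Omega_k$. The first records the smoothing variance supplied so far, and the second records the variance spent. Define
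$$\Sigma_k=\Omega_k-Q_k,\qquad M_k=\Sigma_k^{-1}-\Omega_k^{-1},\qquad\nu_k(g)=\Big(g^{\mathsf T}\Sigma_kg+\frac{\|g\|_\infty^2}{\Lambda^2}\Big)^{1/2}.$$
The norm $\nu_k$ has a strictly convex unit ball, so its dual norm $\nu_k^*$ is differentiable away from $0$. New variance is supplied by minimizing
$$J(\Omega,Q)=\Lambda^2\operatorname{tr}\Omega+\log\det\Omega-\log\det(\Omega-Q).$$
This is convex in $\Omega$, since its last two terms equal $-\log\det(I-Q^{1/2}\Omega^{-1}Q^{1/2})$. In every minimization, ties are broken by least Euclidean norm.

**Algorithm 1 (smoothed level method).**

*Input:* $v_0\in\mathcal X$, a level $\lambda$, a horizon $T$, and a tolerance $\varepsilon$.

*Initialize:* $\mathcal K_0=\mathcal X$, $Q_0=0$, $\kappa_0=0$, and $\Omega_0=\frac{\gamma T}{m\Lambda^2}I$.

*For* $k=0,\dots,T-1$, every agent $i$ does the following.

1. Compute $w_k=\mathbb E\,\nabla_zH_{\mathcal K_k}(M_k^{1/2}\xi,\kappa_k)$ and $u_k=(1-\alpha)v_k+\alpha w_k$.
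2. Submit the first-order Taylor expansion at $u_k$ of $x\mapsto\mathbb Ef_i(x+\sigma\Sigma_k^{1/2}\xi)$ to an $\varepsilon$-averaging operation. Call the result $\ell_k$.
3. Set $\mathcal K_{k+1}=\{x\in\mathcal K_k:\ell_k(x)\le\lambda\}$. If this set is empty, return $v_k$.
4. Let $y_k$ minimize $\nu_k^*(w_k-y)$ over $y\in\mathcal K_{k+1}$, and let $\delta_k$ be the minimum. Put $g_k=\nabla\nu_k^*(w_k-y_k)$ if $\delta_k>0$, and $g_k=0$ otherwise.
5. If $\delta_k\le1$, *accept* the step and set $v_{k+1}=(1-\alpha)v_k+\alpha y_k$. Otherwise set $v_{k+1}=v_k$.
6. With $h_k=\Sigma_kg_k$ and $r_k=\Omega_k^{-1}h_k$, update
$$\begin{aligned}Q_{k+1}&=Q_k+\gamma h_kh_k^{\mathsf T},\\ \Omega_{k+1}&=\arg\min\{J(\Omega,Q_{k+1}):\Omega\text{ diagonal},\ \Omega\succeq\Omega_k\},\\ \kappa_{k+1,j}&=\kappa_{k,j}+3r_{k,j}^2/\mu+2A\Lambda\log(\omega_{k+1,j}/\omega_{k,j}).\end{aligned}$$

*Return* $v_T$.

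Three remarks explain the construction.

**i) Local subproblems.** Only Step 2 communicates. The other steps involve Gaussian integrals and convex programs on data common to all agents, and we assume they are carried out exactly. The points $w_k,u_k,y_k,v_k$ all lie in $\mathcal X$.

**ii) Why smoothing helps.** Moving the mean of a Gaussian along $h$ incurs a second-order cost in the expectation of a convex function. Reducing its variance along $h$ recovers almost all of that cost. The method therefore pays for curvature when variance is supplied. The supplied covariance is diagonal, so this payment involves only the coordinatewise constant $L$.

**iii) Relation to earlier techniques.** The outer structure is Lan's accelerated level method [15]. The center $w_k$ is an entropy-regularized, anisotropic Steiner point. Steiner points were used to chase nested convex bodies in [16], and inside an accelerated level method in [8], which is the closest earlier work.

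Isotropic Gaussian smoothing appears in [17] and, for networks, in [18]. Trading variance for displacement is reminiscent of stochastic localization [19]. The quadratic price is the second-order correction used for exponential weights, as in [20]. Learning low-rank structure during a run also underlies the matrix game results of [21]. The new ingredient here is the coupling of the smoothing covariance $\Sigma_k$ with the covariance $M_k$ that defines the center.

**Theorem 1.** Let Assumption 1 hold with $L=R=1$. Suppose that $\varepsilon\ge4/(T\Lambda^2)$ and $\lambda\ge f^*+25\varepsilon$. Then Algorithm 1 completes all $T$ iterations, and
$$f(v_T)-\lambda\le\tfrac12\big(f(v_0)-\lambda\big)_++27\varepsilon.$$

*Proof.* See Appendix B. ∎

### B. The Restarted Method

Restarts remove the need to know a suitable level.

**Algorithm 2.** Apply a $\frac14$-averaging operation to the first-order Taylor expansions of the $f_i$ at $0$. Let $\bar x_0$ minimize the result over $\mathcal X$. For $l=0,1,\dots$, do the following.

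1. Set $\Delta_l=(7/8)^l$ and $\varepsilon_l=\Delta_l/240$. Let $T_l$ be the least $T\ge2$ for which (7) gives $4/(T\Lambda^2)\le\varepsilon_l$.
2. Obtain an estimate $F$ of $f(\bar x_l)$ by $\varepsilon_l$-averaging the constants $f_i(\bar x_l)$.
3. Run Algorithm 1 with input $(\bar x_l,F-\Delta_l/2,T_l,\varepsilon_l)$. Call its output $v$, and estimate $f(v)$ by $F'$ as in Step 2.
4. Set $\bar x_{l+1}=v$ if $F'<F$, and $\bar x_{l+1}=\bar x_l$ otherwise.

At any time, the output is the most recent $\bar x_l$. It is feasible and common to all agents.

**Theorem 2.** Under Assumptions 1 and 2, the output $\bar x$ of Algorithm 2 after $N\ge1$ averaging operations satisfies
$$f(\bar x)-f^*\le C\,\frac{LR^2\log^4(3mN)}{N^3}.\tag{8}$$
With the exact averaging of Lemma 1, the output after $t\ge2D$ rounds satisfies
$$f(\bar x)-f^*\le C\,\frac{LR^2D^3\log^4(3mt)}{t^3}\le27C\,\frac{LR^2\log^3(2n)\log^4(3mt)}{(1-\beta)^{3/2}\,t^3}.\tag{9}$$

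*Proof.* See Appendix C. ∎

The coordinate directions can be replaced by any finite family.

**Corollary 1.** Suppose that $\mathcal X\subseteq x^{(0)}+\operatorname{conv}\{\pm a_1,\dots,\pm a_{m'}\}$, and that Assumption 1 holds with the directions $a_j$ in place of $e_j$ and with constant $L'$. Then (9) is attainable with $L'$ in place of $LR^2$ and $m'$ in place of $m$. Messages still contain $m+1$ numbers.

*Proof.* See Appendix C. ∎

**i) Comparison with existing accelerated algorithms.** Like ADDA, Algorithm 2 has parameters that do not depend on $P$. It reaches accuracy $\epsilon$ in $\tilde{\mathcal O}\big((1-\beta)^{-1/2}(LR^2/\epsilon)^{1/3}\big)$ rounds, whereas the guarantee in [1] requires order $1/\epsilon$ rounds. By (3), the bound (8) cannot be obtained by simulating a deterministic centralized first-order method.

For round sets, $R$ may exceed the Euclidean diameter $G$ by a factor of order $\sqrt m$. One can alternate Algorithm 2 with the Euclidean method of [6] and keep the better output. This gives, up to constants, the minimum of (9) and $L_2G^2D^2/t^2$.

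**ii) Optimality.** Take $\mathcal X=\{x:\|x\|_1\le R\}$. Consider deterministic algorithms whose messages are finite lists of scalars and vectors in $\mathbb R^m$. Whatever agent $i$ sends or outputs is a function of $f_i$ and of the messages it has received.

We call such an algorithm *sign-symmetric* if the following holds for every diagonal matrix $S$ with diagonal entries $\pm1$. When $f_i$ is replaced by $f_i\circ S$ and each received vector $y$ by $Sy$, each vector the agent produces is multiplied by $S$. Algorithm 2 with $x^{(0)}=0$ and tree averaging has this property. So does ADDA with the Euclidean prox-function centered at $0$.

**Theorem 3.** Fix a connected graph, a sign-symmetric algorithm, and $t\ge0$. Let two nonempty sets of agents be at distance $\rho\ge1$, and let $m\ge t/\rho+2$. There are convex quadratics $f_i$ satisfying Assumption 1 such that every agent's output $x$ after $t$ rounds obeys
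$$f(x)-f^*\ge\frac{LR^2}{4(t/\rho+2)^3}.$$
On every graph one can take $\rho=D$. On a path with $n$ divisible by $3$ and a suitable $P$, one can take $\rho\ge1/(3\sqrt{1-\beta})$ with each $\nabla f_i$ being $3L$-Lipschitz in the Euclidean norm.

*Proof.* See Appendix D. ∎

**iii) Parallel query bounds.** Table 1 of [22] lists a lower bound $\tilde\Omega(\epsilon^{-2/5})$ for $\ell_1$-smooth problems when a round consists of polynomially many queries in $\mathcal X$. Our agents integrate over all of $\mathbb R^m$, so they fall outside that model. That paper also describes its bounds as persisting on enlarged domains, which for this entry would conflict with a sampled version of our method. The reduction it outlines rescales an $\ell_\infty$ instance of depth $N$ and dimension about $N^3$ to radius $N^{-3/2}$, which by our count gives the exponent $1/4$. We have not checked that proof in full, and none of our arguments uses it.

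## IV. Examples

We give two analytic examples and report no numerical experiments.

### A. Case I: Constrained LASSO

Let $f_i(x)=\frac12\|B_ix-b_i\|_2^2$ on the $\ell_1$-ball, as in [1]. Then $L$ is the largest diagonal entry of $\frac1n\sum_iB_i^{\mathsf T}B_i$, while $L_2$ is its largest eigenvalue. Step 2 of Algorithm 1 is explicit: smoothing leaves the gradient unchanged and adds $\frac{\sigma^2}2\operatorname{tr}(B_i\Sigma_kB_i^{\mathsf T})$ to the value.

### B. Case II: Log-Sum-Exp Losses

Let $f_i(x)=\log\sum_s\exp(\langle a_{is},x\rangle+b_{is})$ with $\|a_{is}\|_\infty\le1$, on the unit $\ell_1$-ball. Then $L\le1$, while $L_2$ can equal $m$. The bounds (2) give $\tilde{\mathcal O}\big(D\min\{\epsilon^{-1/2},(m/\epsilon)^{1/3}\}\big)$ rounds. Theorem 2 gives $\tilde{\mathcal O}(D\epsilon^{-1/3})$.

## V. Conclusion

Under coordinatewise smoothness, Problem (1) can be solved in $\tilde{\mathcal O}(D(LR^2/\epsilon)^{1/3})$ rounds with messages of the size of a gradient. In high dimension, this is optimal up to logarithms for sign-symmetric algorithms. The number of averaging operations is polynomially smaller than the number of gradient evaluations that any deterministic centralized method needs.

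Our constants are large, and a practical version remains to be found. It is also open whether the same rate holds when the objectives are defined only on $\mathcal X$.

## Appendix A: Roadmap for the Proofs

Lemma 3 trades Gaussian variance for a shift of the mean. Lemma 4 bounds the total variance and the prices. Lemma 5 combines them with Lemma 2 to show that at least half of the steps are accepted. A second use of Lemma 3 shows that accepted steps make progress, which proves Theorem 1. Theorem 2 follows by restarting. The proof of Theorem 3 is independent of the others.

## Appendix B: Proof of Theorem 1

### A. Preliminaries

Put $\tau=e^{-A^2/2}=1/(3mT)$. We use the standard estimates $\Pr(|\eta|>A)\le\tau$ and $\mathbb E(\eta-A)_+\le\tau/2$. We also use *covariance monotonicity*, a consequence of Jensen's inequality: for a fixed mean, the Gaussian expectation of a convex function is nondecreasing in the covariance.

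Step 4 of Algorithm 1 gives
$$g_k^{\mathsf T}\Sigma_kg_k\le1,\qquad\|g_k\|_\infty\le\Lambda,\qquad\langle g_k,w_k-x\rangle\ge\delta_k\quad(x\in\mathcal K_{k+1}),\tag{10}$$
and
$$w_k-y_k=\delta_k(h_k+\zeta_k)\quad\text{for some }\zeta_k\text{ with }\|\zeta_k\|_1\le1/\Lambda.\tag{11}$$
Both are trivial if $\delta_k=0$. Otherwise $\nu_k(g_k)=1$ and $\langle g_k,w_k-y_k\rangle=\delta_k$, so (10) follows from the optimality condition for $y_k$. Moreover,
$$(w_k-y_k)/\delta_k\in\partial\nu_k(g_k)=\Sigma_kg_k+\Lambda^{-2}\|g_k\|_\infty\,\partial\|\cdot\|_\infty(g_k),$$
which gives (11).

**Lemma 3.** Let $\Phi$ be convex with Lipschitz gradient. Let $Z\sim\mathcal N(y,\Theta)$ and $Z'\sim\mathcal N(y,\Theta-\gamma cc^{\mathsf T})$, where $cc^{\mathsf T}\preceq\Theta$. Suppose that $a\mapsto\Phi(x+ac)$ has a $B$-Lipschitz derivative for every $x$. If $|b|\le\theta$ and $V$ is an independent Gaussian or constant vector, then
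$$\mathbb E\Phi(Z'+bc+V)\le\tfrac12\mathbb E\Phi(Z)+\tfrac12\mathbb E\Phi(Z+2V)+b\langle\mathbb E\nabla\Phi(Z),c\rangle+\theta^2B\tau.$$

*Proof.* First let $\phi:\mathbb R\to\mathbb R$ be convex with a $B$-Lipschitz derivative. Put $U(s,v)=\mathbb E\phi(s+\sqrt v\,\eta)$, and let $\varphi_{s,v}$ be the density of $\mathcal N(s,v)$. The heat equation gives
$$2U_v=U_{ss}=\int\phi''(a)\varphi_{s,v}(a)\,da.$$
For $|a|\le2A$, $|s|\le2\theta$ and $1-\gamma\le v\le1$,
$$\Big|\log\frac{\varphi_{s,v}(a)}{\varphi_{0,1}(a)}\Big|=\Big|-\frac{\log v}2-\frac{a^2(1-v)}{2v}+\frac{2as-s^2}{2v}\Big|\le\gamma+4A^2\gamma+8A\theta+4\theta^2<\log2.$$
Let $I_0=\int_{|a|\le2A}\phi''\varphi_{0,1}$. In the same range of $s$ and $v$, it follows that
$$U_{ss}(s,v)\ge I_0/2,\qquad U_{ss}(s,1)\le2I_0+B\tau.$$
Integrate the first bound in $v$ and the second twice in $s$. This yields
$$U(2b,1-\gamma)\le U(0,1)+2bU_s(0,1)+2\theta^2(2I_0+B\tau)-\gamma I_0/4.$$
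The terms in $I_0$ cancel because $\gamma=16\theta^2$.

Now write $Z=Y+\eta c$ and $Z'=Y+\sqrt{1-\gamma}\,\eta c$, where $Y\sim\mathcal N(y,\Theta-cc^{\mathsf T})$ is independent of $\eta$. Apply the last inequality to $\phi(a)=\Phi(Y+ac)$ and average over $Y$:
$$\mathbb E\Phi(Z'+2bc)\le\mathbb E\Phi(Z)+2b\langle\mathbb E\nabla\Phi(Z),c\rangle+2\theta^2B\tau.$$
By convexity, $\Phi(Z'+bc+V)\le\frac12\Phi(Z'+2bc)+\frac12\Phi(Z'+2V)$. By covariance monotonicity, $\mathbb E\Phi(Z'+2V)\le\mathbb E\Phi(Z+2V)$. Combining these three inequalities proves the lemma. ∎

For iteration $k$, define
$$\hat\Sigma_k=\Omega_k-Q_{k+1},\qquad\hat M_k=\hat\Sigma_k^{-1}-\Omega_k^{-1},\qquad\Gamma_k=\Omega_k\Omega_{k+1}^{-1}.$$

**Lemma 4.** Step 6 is well defined, and throughout the run:

1. $\operatorname{tr}\Omega_k\le3\gamma T/\Lambda^2$ and $(M_k)_{jj}\le\Lambda^2$.
2. $\hat M_k\preceq M_k+2\gamma g_kg_k^{\mathsf T}$, $(\hat M_k)_{jj}\le2\Lambda^2$, and $M_{k+1}\preceq\Gamma_k\hat M_k\Gamma_k$.
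3. $0\le\kappa_{k,j}\le\mu\log(3m)$.

*Proof.* By (10), $h_k^{\mathsf T}\Sigma_k^{-1}h_k\le1$. Hence $h_kh_k^{\mathsf T}\preceq\Sigma_k$ and $\hat\Sigma_k\succeq(1-\gamma)\Sigma_k\succ0$. The function $J(\cdot,Q_{k+1})$ is therefore continuous on its closed feasible set. It is at least $\Lambda^2\operatorname{tr}\Omega$, so it has a minimizer, and $\Sigma_{k+1}\succ0$.

*Part 1.* Increasing a diagonal entry is always feasible. At the minimizer we thus have
$$0\le\partial J/\partial\omega_j=\Lambda^2-(M_{k+1})_{jj}.$$
Also $M_0=0$. Next,
$$J(\Omega_{k+1},Q_{k+1})\le J(\Omega_k,Q_{k+1})=J(\Omega_k,Q_k)-\log(1-\gamma g_k^{\mathsf T}\Sigma_kg_k)\le J(\Omega_k,Q_k)+2\gamma.$$
Since $J(\Omega_0,0)=\gamma T$, the trace bound follows. In particular,
$$\omega_{k,j}/\omega_{0,j}\le3m.\tag{12}$$

*Part 2.* The Sherman–Morrison formula gives
$$\hat M_k=M_k+\frac{\gamma\,g_kg_k^{\mathsf T}}{1-\gamma g_k^{\mathsf T}\Sigma_kg_k}.$$
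With (10), this proves the first two claims. For $0\preceq Q\prec\Omega$, the Woodbury identity reads
$$(\Omega-Q)^{-1}-\Omega^{-1}=\Omega^{-1}Q^{1/2}\big(I-Q^{1/2}\Omega^{-1}Q^{1/2}\big)^{-1}Q^{1/2}\Omega^{-1}.\tag{13}$$
The middle factor decreases in the semidefinite order when $\Omega$ increases. Taking $Q=Q_{k+1}$ and comparing $\Omega_k$ with $\Omega_{k+1}$ proves the third claim.

*Part 3.* The middle factor in (13) is at least $I$. Fix $j$ and put $q_k=(Q_k)_{jj}/\omega_{k,j}^2$. Then
$$q_k\le(M_k)_{jj}\le\Lambda^2,\qquad q_k+\gamma r_{k,j}^2\le(\hat M_k)_{jj}\le2\Lambda^2.$$
We have $q_{k+1}=(\Gamma_k)_{jj}^2(q_k+\gamma r_{k,j}^2)$. Since $1-a^2\le2\log(1/a)$ for $a>0$,
$$\gamma r_{k,j}^2\le q_{k+1}-q_k+4\Lambda^2\log(\omega_{k+1,j}/\omega_{k,j}).$$
Summing and using (12) gives $\gamma\sum_kr_{k,j}^2\le5\Lambda^2\log(3m)$. By (7),
$$\kappa_{k,j}\le\Big(\frac{15\Lambda^2}{\gamma\mu}+2A\Lambda\Big)\log(3m)=\Big(\frac{15}{16}+\frac1{32}\Big)\mu\log(3m).\qquad∎$$

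**Lemma 5.** If Algorithm 1 completes $T$ iterations, then $\sum_{k<T}\delta_k\le T/2$. In particular, at least $T/2$ steps are accepted.

*Proof.* Let $\Psi_k=\mathbb EH_{\mathcal K_k}(M_k^{1/2}\xi,\kappa_k)$. We will show that
$$\Psi_{k+1}\le\Psi_k-\theta\delta_k+\theta/4.\tag{14}$$
Drop the index $k$, and write $\mathcal K'=\mathcal K_{k+1}$ and $\hat\kappa_j=\kappa_j+3r_j^2/\mu$. Put $c=Mh$. Since $g=\Sigma^{-1}h$ and $h^{\mathsf T}Mh\le h^{\mathsf T}\Sigma^{-1}h\le1$, Lemma 4 and (10) give
$$g=c+r,\qquad cc^{\mathsf T}\preceq M,\qquad\|c\|_\infty\le\Lambda,\qquad\|r\|_\infty\le2\Lambda.\tag{15}$$

*i) The logarithmic price pays for the change of $\Omega$.* Replace $(z,\hat\kappa)$ by $(\Gamma z,\kappa_{k+1})$. Since $\log(1/\Gamma_{jj})\ge1-\Gamma_{jj}\ge0$, the coefficient of $p_j^\pm$ in (5) increases by at most
$$(1-\Gamma_{jj})(|z_j|-2A\Lambda)\le(|z_j|-2A\Lambda)_+.$$
For $z\sim\mathcal N(0,\hat M)$, each $z_j$ has standard deviation at most $2\Lambda$. The sum over $j$ of the right-hand sides therefore has expectation at most $2m\Lambda\tau$. Part 2 of Lemma 4 and covariance monotonicity give
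$$\Psi_{k+1}\le\mathbb EH_{\mathcal K'}(Z_1,\hat\kappa)+2m\Lambda\tau,\tag{16}$$
where $Z_1\sim\mathcal N(0,\Theta_1)$ and $\Theta_1=M+2\gamma gg^{\mathsf T}+rr^{\mathsf T}$.

*ii) The new constraint removes variance.* By (15), $\Theta_1\succeq cc^{\mathsf T}+rr^{\mathsf T}\succeq gg^{\mathsf T}/2$. We may thus write $Z_1=Y+\eta g/\sqrt2$, with $Y$ Gaussian and independent of $\eta$. Let
$$s=\theta(1+\eta/A),\qquad Z_2=Z_1-sg.$$
For $x\in\mathcal K'$, (10) gives $0\le\langle g,w-x\rangle-\delta\le2\Lambda$. Hence
$$s\langle g,x\rangle\le s(\langle g,w\rangle-\delta)+2\Lambda(-s)_+.$$
Insert this in (5), and use $\mathcal K'\subseteq\mathcal K$, $\mathbb Es=\theta$ and $\mathbb E(-s)_+\le\theta\tau/2$. We obtain
$$\mathbb EH_{\mathcal K'}(Z_1,\hat\kappa)\le\mathbb EH_{\mathcal K}(Z_2,\hat\kappa)+\theta(\langle g,w\rangle-\delta)+\theta\Lambda\tau.\tag{17}$$

The vector $Z_2$ is Gaussian with mean $-\theta g$. Using $\theta/A=4\gamma$ and $cc^{\mathsf T}\preceq2gg^{\mathsf T}+2rr^{\mathsf T}$, its covariance satisfies
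$$\Theta_1-\Big(\frac{\sqrt2\,\theta}A-\frac{\theta^2}{A^2}\Big)gg^{\mathsf T}\preceq M+rr^{\mathsf T}-2\gamma gg^{\mathsf T}\preceq M-\gamma cc^{\mathsf T}+2rr^{\mathsf T}.$$
Let $Z'\sim\mathcal N(0,M-\gamma cc^{\mathsf T})$ be independent of $\eta'$. By covariance monotonicity,
$$\mathbb EH_{\mathcal K}(Z_2,\hat\kappa)\le\mathbb EH_{\mathcal K}\big((Z'-\theta c,\kappa)+V\big),\qquad V=\big((\sqrt2\,\eta'-\theta)r,\ \hat\kappa-\kappa\big).\tag{18}$$

*iii) The quadratic price pays for $r$.* Fix $z$, and let $p$ attain $H_{\mathcal K}(z,\kappa)$. Put $a_j^\pm=\mp2\theta r_j/\mu$, so that $|a_j^\pm|\le4\theta^2\le1/2$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$,
$$\mathbb E\exp\Big(\frac{\pm2(\sqrt2\,\eta'-\theta)r_j-6r_j^2/\mu}{\mu}\Big)=\exp\Big(a_j^\pm-\frac{2r_j^2}{\mu^2}\Big)\le1+a_j^\pm.$$
Inequality (6) and $\log a\le a-1$ now give
$$\mathbb EH_{\mathcal K}\big((z,\kappa)+2V\big)\le H_{\mathcal K}(z,\kappa)-2\theta\langle r,x(p)\rangle.$$
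Averaged over $z\sim\mathcal N(0,M)$, the right side equals $\Psi_k-2\theta\langle r,w\rangle$.

*iv) Combining the bounds.* Apply Lemma 3 to the right side of (18). The variable is $(z,\kappa)$, the direction is $(c,0)$, $b=-\theta$, and $B=\Lambda^2/\mu=\theta\Lambda$. With part iii), this gives
$$\mathbb EH_{\mathcal K}(Z_2,\hat\kappa)\le\Psi_k-\theta\langle c+r,w\rangle+\theta^3\Lambda\tau.$$
Substitute into (17) and then into (16). The terms $\theta\langle g,w\rangle$ cancel. The errors sum to at most $3m\Lambda\tau=\Lambda/T\le\theta/4$, which proves (14).

Finally, $\Psi_0\le0$. Evaluating (5) at a fixed $p$ with $x(p)\in\mathcal K_T$ and using part 3 of Lemma 4 gives
$$\Psi_T\ge-2\mu\log(3m)=-\theta T/4.$$
Summing (14) completes the proof. ∎

### B. Proof of Theorem 1

Write $f_\Sigma(x)=\mathbb Ef(x+\sigma\Sigma^{1/2}\xi)$. This function is convex, satisfies (4), and is at least $f$. Adding independent noise one coordinate at a time and using Assumption 1 shows that
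$$f_{\Sigma+E}\le f_\Sigma+\tfrac{\sigma^2}2\operatorname{tr}E\qquad\text{for diagonal }E\succeq0.\tag{19}$$
The hypothesis on $\varepsilon$ says that $\alpha^2/\Lambda^2\le\varepsilon/T$. Lemma 4 therefore gives
$$\sigma^2\operatorname{tr}\Omega_k\le48\varepsilon,\qquad f\le f_{\Sigma_k}\le f_{\Omega_k}\le f+24\varepsilon.\tag{20}$$

Let $\bar\ell_k$ be the first-order Taylor expansion of $f_{\Sigma_k}$ at $u_k$. Then $\bar\ell_k\le f_{\Sigma_k}$, and $|\ell_k-\bar\ell_k|\le\varepsilon$ on $\mathcal X$. Hence $\ell_k(x^*)\le f^*+25\varepsilon\le\lambda$. It follows that $x^*\in\mathcal K_k$ for all $k$, so the run completes.

Consider an accepted step. By (11),
$$v_{k+1}=u_k-\alpha\delta_k(h_k+\zeta_k),\qquad0\le\delta_k\le1.$$
Apply Lemma 3 to $\Phi=f$ with
$$Z\sim\mathcal N(u_k,\sigma^2\Sigma_k),\qquad c=\sigma h_k,\qquad b=-\theta\delta_k,\qquad V=-\alpha\delta_k\zeta_k.$$
By Cauchy–Schwarz, $\|h_k\|_1^2\le(h_k^{\mathsf T}\Omega_k^{-1}h_k)\operatorname{tr}\Omega_k\le\operatorname{tr}\Omega_k$. So (4) and (20) allow $B=48\varepsilon$, and then $\theta^2B\tau\le\varepsilon/T$. Also $\|V\|_1^2\le\alpha^2/\Lambda^2\le\varepsilon/T$. Bounding $f_{\Sigma_k}(u_k+2V)$ by (4), we obtain
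$$\begin{aligned}f_{\hat\Sigma_k}(v_{k+1})&\le\bar\ell_k(v_{k+1})+2\varepsilon/T\\&=(1-\alpha)\bar\ell_k(v_k)+\alpha\bar\ell_k(y_k)+2\varepsilon/T\\&\le(1-\alpha)f_{\Sigma_k}(v_k)+\alpha(\lambda+\varepsilon)+2\varepsilon/T.\end{aligned}$$
For a step that is not accepted, covariance monotonicity gives $f_{\hat\Sigma_k}(v_{k+1})\le f_{\Sigma_k}(v_k)$.

Let $G_k=f_{\Sigma_k}(v_k)-\lambda-\varepsilon$. Put $\alpha_k=\alpha$ for accepted steps and $\alpha_k=0$ otherwise. Since $\Sigma_{k+1}=\hat\Sigma_k+\Omega_{k+1}-\Omega_k$, inequality (19) gives
$$G_{k+1}\le(1-\alpha_k)G_k+\frac{2\varepsilon}T+\frac{\sigma^2}2\operatorname{tr}(\Omega_{k+1}-\Omega_k).$$
It also gives $G_0\le(f(v_0)-\lambda)_++\frac{\sigma^2}2\operatorname{tr}\Omega_0$. By Lemma 5, $\prod_k(1-\alpha_k)\le e^{-\alpha T/2}<1/2$. Unrolling the recursion and using (20) yields
$$G_T\le\tfrac12(f(v_0)-\lambda)_++26\varepsilon.$$
Since $f\le f_{\Sigma_T}$, the theorem follows. ∎

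## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We show by induction that $f(\bar x_l)-f^*\le\Delta_l$.

Let $\ell$ be the affine function minimized by $\bar x_0$. By (4) and convexity,
$$f(\bar x_0)\le\ell(\bar x_0)+\tfrac34\le\ell(x^*)+\tfrac34\le f^*+1.$$

Assume the claim for $l$, and let $\lambda=F-\Delta_l/2$. Then $|f(\bar x_l)-\lambda-\Delta_l/2|\le\varepsilon_l$. If $\lambda<f^*+25\varepsilon_l$, then
$$f(\bar x_l)-f^*\le\Delta_l/2+26\varepsilon_l.$$
Otherwise Theorem 1 applies and gives
$$f(v)\le f(\bar x_l)-\tfrac12\big(f(\bar x_l)-\lambda\big)+27\varepsilon_l\le f^*+\tfrac34\Delta_l+28\varepsilon_l.$$
Choosing between $v$ and $\bar x_l$ by their estimated values loses at most $2\varepsilon_l$. In both cases,
$$f(\bar x_{l+1})-f^*\le\tfrac34\Delta_l+30\varepsilon_l=\Delta_{l+1}.$$

It remains to count operations. By (7),
$$\frac4{T\Lambda^2}=\frac{2^{34}\log^2(3m)\log^2(3mT)}{T^3},$$
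so $T_l\le C\big(\log^4(3m/\Delta_l)/\Delta_l\big)^{1/3}$. If the output after $N$ operations is $\bar x_l$, summing a geometric series gives
$$N\le1+\sum_{l'\le l}(T_{l'}+2)\le C\big(\log^4(3m/\Delta_l)/\Delta_l\big)^{1/3}.$$
Either $\Delta_l\le N^{-3}$, or $\log(3m/\Delta_l)\le3\log(3mN)$. In both cases $\Delta_l\le C\log^4(3mN)/N^3$. Undoing the normalization proves (8).

By Lemma 1, $t\ge2D$ rounds allow $N=\lfloor t/(2D)\rfloor\ge t/(4D)$ operations. Together with the diameter bound in that lemma, this proves (9). ∎

*Proof of Corollary 1.* Let $\mathsf A$ be the matrix with columns $a_j$. Apply Theorem 2 to the functions $y\mapsto f_i(x^{(0)}+\mathsf Ay)$ on
$$\{y\in\mathbb R^{m'}:\|y\|_1\le1,\ x^{(0)}+\mathsf Ay\in\mathcal X\}.$$
This set maps onto $\mathcal X$, and Assumption 1 holds with constant $L'$. Each submitted slope is $\mathsf A^{\mathsf T}$ times an expected gradient of $f_i$. The agents average these vectors in $\mathbb R^m$ and multiply by $\mathsf A^{\mathsf T}$ afterwards. ∎

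## Appendix D: Proof of Theorem 3

We split Nesterov's chain quadratic between two groups of agents, as in [11], [12]. Call the two sets $\mathcal V_0$ and $\mathcal V_1$, with indices read modulo $2$. Let $K=\lfloor t/\rho\rfloor+2$, define the constant $x_0=R/K$, and set
$$f(x)=\frac L4\sum_{j=1}^K(x_j-x_{j-1})^2.$$
Each agent in $\mathcal V_j$ holds the $j$th term multiplied by $n/|\mathcal V_j|$. Agents outside both sets hold the zero function.

Assumption 1 holds, and $f^*=0$ is attained at the feasible point whose first $K$ coordinates equal $R/K$ and whose other coordinates vanish. If $x_K=0$, Cauchy–Schwarz gives $f(x)\ge LR^2/(4K^3)$.

Say that a vector *reaches $j$* if it has a nonzero coordinate of index at least $j$. We claim that if agent $i$ produces a vector reaching $j\le K$ after $s$ rounds, then
$$s\ge(j-1)\rho+\operatorname{dist}(i,\mathcal V_j).\tag{21}$$
We use induction on $s$.

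Suppose first that $i\notin\mathcal V_j$. Let $S$ flip all coordinates of index at least $j$. This changes only the $j$th term of $f$, so $f_i\circ S=f_i$. If no vector received by $i$ reached $j$, then $S$ would fix all of them. By sign symmetry it would also fix the produced vector, which is impossible. Hence a neighbor produced a vector reaching $j$ after at most $s-1$ rounds, and the induction hypothesis gives (21).

Suppose next that $i\in\mathcal V_j$. For $j=1$ there is nothing to prove. For $j\ge2$, the vector also reaches $j-1$, and $i\notin\mathcal V_{j-1}$. The first case gives $s\ge(j-2)\rho+\rho$, which is (21).

Since $(K-1)\rho>t$, every output after $t$ rounds has $x_K=0$. This proves the bound. Two single agents at distance $D$ give $\rho=D$.

On the path, let $\mathcal V_0$ and $\mathcal V_1$ be the outer thirds, and let $P=I-\mathcal L/4$, where $\mathcal L$ is the graph Laplacian. Then $\rho\ge n/3$ and $1-\beta=\sin^2(\pi/(2n))\ge n^{-2}$. The terms held by one agent involve disjoint coordinates and are multiplied by $3$, so each $\nabla f_i$ is $3L$-Lipschitz. ∎
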